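# Sampling the Iterates of Simulated Annealing with Multiplicative Weights: A Horizon-Free Algorithm and a Sharp Threshold at Horizon Two

Claude

*Autonomous unpublished manuscript*

***Abstract*— Simulated Annealing with Multiplicative Weights (SAMW) keeps one weight for each deterministic policy of a Markov decision process. We ask whether a policy can be drawn from its iterate without listing these exponentially many weights. We assume total rewards in $[0,1]$ and square-summable stepsizes whose partial sums grow polynomially. The answer depends on the *load* $\theta$: the sum of the stepsizes used so far, times the largest probability with which a policy can visit a decision state. *a)* For fixed $\theta<1$, a simulation-based algorithm samples the iterate in polynomial time, for every finite horizon and any number of actions. *b)* At horizon two the threshold is $2\sqrt2$. Sampling takes polynomial time at every fixed load below it. Above it, polynomial-time sampling would imply NP = RP, and predicting the expected reward of SAMW within a small constant is NP-hard. *c)* For stationary policies with discount factor $\alpha$, the algorithm of *a)* works when $\theta<1/(1+\ln\frac{4}{1-\alpha})$.**

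**Keywords:** Markov decision processes, multiplicative weights, Gibbs sampling, computational phase transition.

## I. Introduction

The SAMW algorithm of Chang, Fu, Hu and Marcus [1] solves a finite-horizon Markov decision process (MDP) by simulation. At each iteration it multiplies the weight of every policy by an exponential of that policy's simulated reward. Applied to all deterministic policies, it needs a table of exponential size. Abdulla and Bhatnagar [2] therefore replace it by SAMW-F, which keeps separate weights at each stage-state pair. Their storage is small, but their iterates are no longer those of SAMW.

We ask whether this change of iterates is necessary. A large table does not by itself make an algorithm intractable: multiplicative weights over the paths of an acyclic graph [3], or over the pure strategies of a game tree [4], can be maintained implicitly. A user of SAMW needs only to draw policies from its iterate, and finding the best policy is already easy by dynamic programming.

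We show that SAMW can be run implicitly during an initial phase, and in general not beyond it. The relevant clock is the load $\theta$. Without simulation noise, the weights of two policies that differ at one state have ratio at most $e^\theta$. Hardness sets in at a constant load, so it appears while all these ratios are still bounded. Unless NP = RP, a polynomial-time replacement for SAMW must change the iterates, as SAMW-F does.

### A. Comparison with earlier work

The noise-free iterate of SAMW is a Gibbs distribution over policies. The closest earlier work is as follows.

- Exponential weights over policies appear in online control [5], where the policies are enumerated. Distributions of this form are also targets of Bayesian policy search [6] and of Tolpin's policy inference [7], which use approximate inference. We know of no earlier result locating the computational threshold for this distribution.
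- Dobrushin's mixing condition [8] loses a factor of the horizon $T$. Consider $T$ successive continue-or-stop decisions, with reward 1 only for continuing throughout. Each decision has influence $\frac12\tanh(\theta/2)$ on every other, so the condition requires $\theta=O(1/T)$. Barvinok's criterion [9] treats sums of Lipschitz terms on $r$ fixed coordinates, and decays as $r^{-1/2}$. Our condition $\theta<1$ does not involve $T$, although a trajectory chooses its $T$ coordinates adaptively.
- Our sampler uses auxiliary variables in the manner of Edwards and Sokal [10] and of the event-field dynamics of [11]. Policies and reward-weighted trajectories were sampled jointly in [12]. The induction in Lemma 3 follows the localization and trickle-down ideas of [13], [14], applied here to arbitrary functions of a trajectory.
- Lemma 2 is an adaptive, variance form of the read-$k$ inequalities in [15]. Lemma 4 starts from the level-one case of the Schramm–Steif inequality [16].
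- Reductions from maximum cut through gadgets with two phases go back to Sly [17], and mean-field gadgets are used in [18]. We construct an MDP gadget that meets the algorithmic bound exactly.

Section II sets up the problem and removes the simulation noise. Section III gives the sampler, and Section IV treats discounted rewards. Section V determines the threshold at horizon two. Section VI lists what remains open.

## II. Framework and Description of SAMW

The MDP has finite state sets $S_0,\dots,S_T$, finite action sets $U_{l,x}$, transition probabilities $p_l(x,a,y)$ and start distribution $\delta$. The rewards $K_l(x,a)$ and $K_T(x)$ are nonnegative. A trajectory $\tau$ records states and actions, and $R(\tau)$ is its total reward.

*Assumption 1:* $R(\tau)\in[0,1]$ for every trajectory.

A *site* is a pair $z=(l,x)$ with at least two actions. The set $\Pi$ of deterministic policies is the product of the action sets of the sites. Write $P^\pi$ for the law of $\tau$ under $\pi$, and put

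$$V^\pi=E^\pi R(\tau),\qquad \rho=\max_{z,\pi}P^\pi(\tau\text{ visits }z).$$

Thus $\rho$ is small when no policy can concentrate the process on one site. For $\lambda\ge0$ define

$$Z_\lambda=\frac1{|\Pi|}\sum_\pi e^{\lambda V^\pi},\qquad \mu_\lambda(\pi)=\frac{e^{\lambda V^\pi}}{|\Pi|Z_\lambda}.$$

The *load* of $\mu_\lambda$ is $\lambda\rho$. We write $\|\cdot\|$ for total variation distance.

### A. Algorithm SAMW

SAMW starts from the uniform law $\phi^1$ on $\Pi$ and sets

$$\phi^{j+1}(\pi)=\frac{\phi^j(\pi)\beta_j^{V_j^\pi}}{\sum_{\pi'}\phi^j(\pi')\beta_j^{V_j^{\pi'}}}.\tag{1}$$

Here $V_j^\pi$ is the reward of a trajectory simulated from $P^\pi$. Different iterations are independent. Within an iteration, the simulations may be coupled in any way, for example through a common start state or common random numbers. Put $\bar\beta_j=\ln\beta_j$ and $\lambda_i=\sum_{j\le i}\bar\beta_j$.

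*Assumption 2:* The sequence $\beta_j>1$ is fixed and efficiently computable, $\sigma^2:=\sum_j\bar\beta_j^2<\infty$, and $\lambda_i\ge i^c$ for some $c>0$ and all large $i$.

The choice $\beta_j=1+j^{-0.6}$ of [2] qualifies. Both assumptions are in force throughout. The expected reward of the $j$-th iterate is

$$v_j=E\sum_\pi\phi^j(\pi)V^\pi .$$

A *sampler for* $\phi^{i+1}$ may request individual numbers $V_j^\pi$. The law $\hat\phi$ of its output, conditional on all these numbers, must satisfy $E\|\hat\phi-\phi^{i+1}\|\le\varepsilon$. Polynomial time means polynomial in the size of the MDP, $i$ and $1/\varepsilon$. Our upper bounds count real arithmetic operations and simulated transitions.

### B. Removing the simulation noise

Fix $i$, and let $\mu=\mu_{\lambda_i}$ and $W(\pi)=\exp\sum_{j\le i}\bar\beta_j(V_j^\pi-V^\pi)$.

*Lemma 1:*

a) $E\phi^{i+1}(\pi)\le e^{\sigma^2/2}\mu(\pi)$ for every $\pi$.

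b) Draw $M$ independent policies from $\mu$ and select one with probability proportional to $W$. Its conditional law $\hat\phi$ satisfies $E\|\hat\phi-\phi^{i+1}\|\le e^{\sigma^2/2}/\sqrt M$.

c) $\left|\sum_{j\le i}\bar\beta_jv_j-\ln Z_{\lambda_i}\right|\le\sigma^2/8$.

*Proof:* With $\bar W=E_\mu W$ we have $\phi^{i+1}=\mu W/\bar W$. Hoeffding's lemma gives $EW(\pi)^s\le e^{s^2\sigma^2/8}$ for real $s$. By Jensen's inequality, $E\bar W^{-2}\le e^{\sigma^2/2}$. Part a) follows by Cauchy–Schwarz.

For b), fix the simulations and a set $B\subseteq\Pi$. Let $a=E_\mu[W1_B]$ and $b=\bar W-a$, and let $\hat a,\hat b$ be the corresponding averages over the $M$ draws. Then

$$\left|\frac{\hat a}{\hat a+\hat b}-\frac a{a+b}\right|\le\frac{\max(|\hat a-a|,|\hat b-b|)}{\bar W}.$$

The variances of $\hat a$ and $\hat b$ sum to at most $E_\mu W^2/M$. Hence $\|\hat\phi-\phi^{i+1}\|\le(E_\mu W^2/M)^{1/2}/\bar W$, and Cauchy–Schwarz gives b).

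For c), let $C_j$ be the denominator in (1), so that $\prod_{j\le i}C_j=Z_{\lambda_i}\bar W$. Jensen's inequality and Hoeffding's lemma give

$$0\le\ln C_j-\bar\beta_j\sum_\pi\phi^j(\pi)V_j^\pi\le\bar\beta_j^2/8,\qquad 0\le E\ln\bar W\le\sigma^2/8 .$$

Take expectations, use the independence of $\phi^j$ from the $j$-th simulations, and sum over $j$. □

A polynomial-time sampler for $\mu_{\lambda_i}$ therefore yields one for $\phi^{i+1}$. Take $M=\lceil e^{\sigma^2}/\varepsilon^2\rceil$ and make each draw with error $\varepsilon/M$. The $M$ values $V^\pi$ needed for $W$ can be estimated by polynomially many simulations, all within $\varepsilon/\lambda_i$ with probability $1-\varepsilon$. The total error is $O(\varepsilon)$.

## III. Proposed Algorithm (SAMW-R)

The algorithm keeps the actions used by accepted trajectories and redraws the rest; the tag R stands for redrawing. It stores one policy and one bit per site.

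**Algorithm SAMW-R**

- *Step 0 (Initialize):* Fix $\lambda$ and a number of rounds $k$. Draw $\pi$ uniformly from $\Pi$.
- *Step 1 (Simulate):* Simulate a Poisson($\lambda$) number of independent trajectories under $\pi$. Accept each trajectory $\tau$ with probability $R(\tau)$.
- *Step 2 (Redraw):* At each site visited by no accepted trajectory of this round, draw a new action uniformly and independently.
- *Step 3 (Terminate):* After $k$ rounds output $\pi$. Otherwise return to Step 1.

### A. Convergence analysis

Let $\pi$ have law $\nu$ and, given $\pi$, let $\tau\sim P^\pi$. We say that $\eta$ *controls* $\nu$ if

$$\operatorname{Var}(E[g(\tau)\mid\pi])\le\eta\operatorname{Var}g(\tau)\tag{2}$$

for all square-integrable $g$. The two conditional expectation operators are adjoint on mean-zero functions, so (2) is equivalent to

$$\operatorname{Var}(E[f(\pi)\mid\tau])\le\eta\operatorname{Var}f(\pi)\quad\text{for all }f.\tag{3}$$

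Under a *product law* the actions at different sites are independent. Some of them may be deterministic.

*Lemma 2:* In a finite-horizon MDP, $\rho$ controls every product law.

*Proof:* Write $\tau$ as a function of $\pi$ and of independent simulator randomness $\omega$. List the sites $z_1,z_2,\dots$ in nondecreasing order of stage, and let $\pi_{\le k}$ denote the first $k$ actions. Put

$$\Delta_k=E[g\mid\omega,\pi_{\le k}]-E[g\mid\omega,\pi_{\le k-1}].$$

The event $B_k$ that $\tau$ visits $z_k$ is determined by $(\omega,\pi_{\le k-1})$. Outside $B_k$ the trajectory does not depend on $\pi(z_k)$, so $\Delta_k=0$ there by independence. Cauchy–Schwarz gives

$$(E[\Delta_k\mid\pi])^2\le P(B_k\mid\pi)E[\Delta_k^2\mid\pi]\le\rho E[\Delta_k^2\mid\pi].$$

The variables $E[\Delta_k\mid\pi]=E[g\mid\pi_{\le k}]-E[g\mid\pi_{\le k-1}]$ are the martingale differences of $E[g\mid\pi]$. Its variance is thus at most $\rho\sum_kE\Delta_k^2\le\rho\operatorname{Var}g$. □

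The next lemma uses only Assumption 1 and the factorization

$$P^\pi(\tau)=c(\tau)\,1\{\pi\text{ agrees with the actions in }\tau\},\tag{4}$$

where $c(\tau)$ does not depend on $\pi$.

*Lemma 3:* Suppose that $\eta>0$ controls every product law and that $\lambda\eta<1$. Then one round of SAMW-R is reversible with respect to $\mu_\lambda$, and its eigenvalues on mean-zero functions lie in $[0,\lambda\eta]$.

*Proof:* Fix an integer $n$, and put $w=\lambda/n$ and $\eta_k=\eta/(1-kw\eta)$ for $0\le k\le n$. A *mark* is a trajectory or the symbol $\emptyset$. Set $\Gamma(\pi,\emptyset)=1$ and $\Gamma(\pi,\tau)=wR(\tau)P^\pi(\tau)$. For a product law $\nu$, give $(\pi,Y_1,\dots,Y_k)$ the law proportional to

$$\nu(\pi)\prod_{j\le k}\Gamma(\pi,Y_j).\tag{5}$$

The marginal of $\pi$ is $\nu_k(\pi)\propto\nu(\pi)(1+wV^\pi)^k$.

Conditional on $Y_k$, the remaining variables again have a law of the form (5), with $k-1$ marks. If $Y_k=\emptyset$, the base law is $\nu$. If $Y_k=\tau$, then by (4) it is $\nu$ conditioned to agree with $\tau$, which is again a product law.

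We prove by induction that $\eta_k$ controls $\nu_k$ for every product law $\nu$. The case $k=0$ is the hypothesis. For the inductive step, let primes refer to the experiment $\pi\sim\nu_{k-1}$, $\tau\sim P^\pi$, and put $b=1+wE'V^\pi$. Under (5),

$$P(Y_k=\emptyset)=1/b,\qquad P(Y_k=\tau)=wR(\tau)P'(\tau)/b.$$

The corresponding conditional laws of $\pi$ are $\nu_{k-1}$ and $P'(\cdot\mid\tau)$. For any $f$, we center at $E'f$ and use $R\le1$ and (3) to obtain

$$\operatorname{Var}(E[f\mid Y_k])\le\frac wb\operatorname{Var}'(E'[f\mid\tau])\le\frac{w\eta_{k-1}}b\operatorname{Var}'f\le w\eta_{k-1}E\operatorname{Var}(f\mid Y_k).$$

The last inequality holds because the event $Y_k=\emptyset$ alone contributes $b^{-1}\operatorname{Var}'f$ to $E\operatorname{Var}(f\mid Y_k)$. Since $1+w\eta_{k-1}\le(1-w\eta_{k-1})^{-1}=\eta_k/\eta_{k-1}$, we get

$$\operatorname{Var}f\le\frac{\eta_k}{\eta_{k-1}}E\operatorname{Var}(f\mid Y_k).\tag{6}$$

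Now draw a fresh $\tau\sim P^\pi$, independent of the marks given $\pi$, and take $f=E[g(\tau)\mid\pi]$. The induction hypothesis applies conditionally on $Y_k$ and gives $\operatorname{Var}(f\mid Y_k)\le\eta_{k-1}\operatorname{Var}(g\mid Y_k)$. With (6), this yields $\operatorname{Var}f\le\eta_k\operatorname{Var}g$ and completes the induction.

Take $\nu$ uniform and $k=n$. Let $D$ be the restriction of $\pi$ to the sites visited by the marks. Given all the marks, $\pi$ is uniform on the extensions of $D$. Applying (6) successively to $Y_n,\dots,Y_1$ gives $\operatorname{Var}f\le(1-\lambda\eta)^{-1}E\operatorname{Var}(f\mid D)$, that is,

$$\operatorname{Var}(E[f\mid D])\le\lambda\eta\operatorname{Var}f.\tag{7}$$

Let $n\to\infty$. The law of $\pi$ tends to $\mu_\lambda$. Given $\pi$, the number of nonempty marks is binomial and tends in law to Poisson($\lambda V^\pi$). These marks are independent, with law proportional to $R(\tau)P^\pi(\tau)$. The limit is therefore the law of the trajectories accepted in Step 1. Since $(\pi,D)$ takes finitely many values, both (7) and the conditional uniformity of $\pi$ pass to the limit.

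Thus Step 1 draws $D$ given $\pi$, and Step 2 draws $\pi$ given $D$. The transition operator $f\mapsto E[E[f\mid D]\mid\pi]$ is self-adjoint in $L^2(\mu_\lambda)$. Its quadratic form at a mean-zero $f$ is the left side of (7). □

*Theorem 1:* For any finite-horizon MDP with $\lambda\rho\le\theta<1$, the output of SAMW-R after $k$ rounds is within total variation distance $\frac12e^{\lambda/2}\theta^k$ of $\mu_\lambda$. Consequently, for fixed $\theta<1$, every iterate $\phi^{i+1}$ with $\lambda_i\rho\le\theta$ can be sampled in polynomial time using simulation alone.

*Proof:* The density $h$ of the uniform law with respect to $\mu_\lambda$ has mean 1 and is at most $e^\lambda$. So $h-1$ has $L^2(\mu_\lambda)$ norm at most $e^{\lambda/2}$. By Lemmas 2 and 3, each round multiplies this norm by at most $\theta$. Total variation distance is at most half the norm. Section II-B gives the second statement. □

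A draw from $\mu_\lambda$ thus takes $O((1+\lambda+\ln\frac1\varepsilon)/(1-\theta))$ rounds, with $\lambda$ trajectories per round on average. Neither count depends on the horizon or the number of actions.

## IV. Discounted Rewards

Let $\Pi$ now consist of the stationary deterministic policies of a finite MDP with rewards $K(x,a)\in[0,1]$ and discount factor $\alpha\in(0,1)$. Stop the trajectory after each action with probability $1-\alpha$, and let $R(\tau)$ be the reward of its last action. Then

$$V^\pi=(1-\alpha)E\sum_{l\ge0}\alpha^lK(X_l,\pi(X_l)),$$

where $X_l$ is the unstopped process. Sites are states with at least two actions, and $\rho$ refers to the stopped trajectory. Recursion (1), SAMW-R and Lemmas 1 and 3 apply unchanged. The proof of Lemma 2 does not, because sites are no longer visited in a fixed order.

*Lemma 4:* Put $c_\alpha=1+\ln\frac4{1-\alpha}$. Then $c_\alpha\rho$ controls every product law.

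*Proof:* Assume $Eg=0$ and put $G=E[g\mid\pi]$. Let $B_x$ be the event that $\tau$ visits the site $x$. With the simulator randomness fixed, $B_x$ does not depend on $\pi(x)$, and outside $B_x$ neither does $\tau$.

Put $h_x=E[g\mid\pi(x)]$. The preceding observations give

$$E[g\,h_x1_{B_x}]=Eh_x^2,\qquad E[h_x^21_{B_x}]\le\rho Eh_x^2.$$

The variables $h_x1_{B_x}$ are orthogonal. Indeed, the event that both $x$ and $y$ are visited, $x$ first, does not depend on $\pi(y)$, and $Eh_y=0$. Cauchy–Schwarz applied to $g$ and $\sum_xh_x1_{B_x}$ now gives

$$\sum_x\operatorname{Var}(E[G\mid\pi(x)])\le\rho\operatorname{Var}g.\tag{8}$$

This holds for every product law and is unaffected by adding a constant to $g$.

Let $G=\sum_AG_A$ be the orthogonal Hoeffding decomposition over sets of sites, and put $e_k=\sum_{|A|=k}EG_A^2$. Form a random set $J$ by including each site independently with probability $t$. Conditional on the actions $\pi_J$, the law is still a product, and for $x\notin J$,

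$$E[G\mid\pi_J,\pi(x)]-E[G\mid\pi_J]=\sum_{A:\ x\in A\subseteq J\cup\{x\}}G_A.$$

Applying (8) conditionally and averaging gives $\sum_{k\ge1}k(1-t)t^{k-1}e_k\le\rho\operatorname{Var}g$. Divide by $1-t$ and integrate over $[0,1-s]$, where $0<s<1$:

$$\sum_{k\ge1}(1-s)^ke_k\le\rho\ln(1/s)\operatorname{Var}g.\tag{9}$$

It remains to bound the terms with large $k$. Write $\pi_{-x}$ for the actions at sites other than $x$. Since $E[g1_{B_x^c}\mid\pi]$ depends only on $\pi_{-x}$,

$$\sum_kke_k=\sum_xE\operatorname{Var}(G\mid\pi_{-x})\le\sum_xE\big(E[g1_{B_x}\mid\pi]\big)^2.$$

On $B_x$, let $\ell_x$ be the number of transitions made after the first visit to $x$. Given $\pi$ and $B_x$, it equals $j$ with probability $(1-\alpha)\alpha^j$. Hence $E[1_{B_x}\alpha^{-\ell_x/2}\mid\pi]\le(1+\sqrt\alpha)\rho\le2\rho$. Distinct visited sites have distinct $\ell_x$, so $\sum_x1_{B_x}\alpha^{\ell_x/2}\le2/(1-\alpha)$. By Cauchy–Schwarz,

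$$\sum_kke_k\le2\rho\,E\Big[g^2\sum_x1_{B_x}\alpha^{\ell_x/2}\Big]\le\frac{4\rho}{1-\alpha}\operatorname{Var}g.\tag{10}$$

Finally, $\operatorname{Var}G=\sum_{k\ge1}e_k$ and $1\le(1-s)^k+sk$. Combine (9) and (10) with $s=(1-\alpha)/4$. □

*Theorem 2:* In the discounted setting, suppose $\lambda\rho\le\theta<1/c_\alpha$. After $k$ rounds, SAMW-R is within total variation distance $\frac12e^{\lambda/2}(c_\alpha\theta)^k$ of $\mu_\lambda$. Every iterate $\phi^{i+1}$ with $\lambda_i\rho\le\theta$ can be sampled in polynomial time, provided $c_\alpha\theta$ is bounded away from 1.

*Proof:* Use Lemma 4 in place of Lemma 2 in the proof of Theorem 1. □

## V. The Threshold at Horizon Two

In this section the transition probabilities and rewards are part of the input.

### A. Below the threshold

*Theorem 3:* Fix $\theta<2\sqrt2$. For $T=2$ and any number of actions, every iterate $\phi^{i+1}$ with $\lambda_i\rho\le\theta$ can be sampled in polynomial time.

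*Proof:* It suffices to sample $\mu_\lambda$ with $\lambda=\lambda_i$. We use the following fact. Multiplying a law by $e^h$ and normalizing moves it by at most $(\max h-\min h)/4$ in total variation. To see this, tilt by $e^{th}$, $0\le t\le1$. The probability of a set $B$ has derivative $\operatorname{Cov}(1_B,h)$, which Cauchy–Schwarz bounds by the stated quantity.

Write $a_x$ and $b_y$ for the actions at stages 0 and 1, and discard unreachable states. Let $u_y(b)\in[0,1]$ be the expected remaining reward of action $b$ at $y$. Then

$$V^\pi=\sum_x\delta(x)\Big[K_0(x,a_x)+\sum_yp_0(x,a_x,y)u_y(b_y)\Big].$$

Under $\mu_\lambda$, the actions of either stage are conditionally independent given those of the other, with explicit laws. A *sweep* resamples stage 0 and then stage 1 from these laws.

Changing $b_y$ at one site moves the conditional laws at stage 0 by a total of at most

$$\frac\lambda4\sum_x\delta(x)\max_ap_0(x,a,y)\le\frac\theta4,$$

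because one policy attains all these maxima at once. Changing $a_x$ from $a$ to $a'$ moves the conditional laws at stage 1 by a total of at most

$$\frac{\lambda\delta(x)}4\sum_y|p_0(x,a,y)-p_0(x,a',y)|\le\frac\theta2.$$

Couple the chain to a stationary copy, optimally at each site. By the triangle inequality, each sweep multiplies the expected number of stage-1 disagreements by at most $\theta^2/8<1$. After $k+1$ sweeps the copies differ with probability at most $|S_1|(\theta^2/8)^k$. □

### B. Above the threshold

We use the following consequence of [19]. There is $c_0>0$ such that it is NP-hard to approximate the maximum cut size $\mathrm{MC}$ of a 3-regular graph on $N$ vertices within additive error $c_0N$.

*Theorem 4:* Fix $\theta>2\sqrt2$. There are constants $A$ and $\xi>0$ for which the following hold on instances with $T=2$, at most $A$ actions per state, $i$ given in unary, and $\lambda_i\rho\le\theta$.

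a) Unless NP = RP, no randomized polynomial-time algorithm outputs a policy whose law is within total variation distance $0.99$ of $E\phi^{i+1}$.

b) Computing $v_{i+1}$ within $\xi$ is NP-hard under Turing reductions.

If $\theta>9/2$, one may take $A=2$.

Part a) concerns the averaged law. It therefore also excludes samplers in the sense of Section II-A whenever the requested $V_j^\pi$ can be simulated efficiently.

*Proof:* **Parameters.** Put $\Lambda(t)=\ln(1-q+qe^t)$. We choose rationals $q\in(0,1)$ and $r\ge1$, and a real $L>0$, such that

$$rL<\theta,\qquad rL^2\Lambda''(L/2)>2.\tag{11}$$

In general, take $r=1$, take $L\in(2\sqrt2,\theta)$ with $e^{L/2}$ rational, and let $q=1/(1+e^{L/2})$. Then $\Lambda''(L/2)=1/4$, and (11) holds. For $\theta>9/2$ we may instead take $q=1/2$, $r=3/2$ and $L=3$, since then $\Lambda''(3/2)>0.149>4/27$. Let $A$ be the denominator of $q$.

For $m\in[-1,1]$ define

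$$\psi(m)=r\Lambda\Big(L\frac{1+m}2\Big)+r\Lambda\Big(L\frac{1-m}2\Big),$$

$$I(m)=\frac{1+m}2\ln(1+m)+\frac{1-m}2\ln(1-m),\qquad f=\psi-I.$$

The function $\psi$ is even and strictly convex, with $|\psi'|\le\theta/2$. The function $f$ is even, and $f''(0)=rL^2\Lambda''(L/2)/2-1>0$. So the largest maximizer $m_*$ of $f$ is positive, and $\kappa=\psi(m_*)-\psi(0)>0$.

Put $\zeta=c_0\kappa/5$. By compactness there is $C>0$ with

$$\theta\,(|m|-m_*)_+\le\zeta+C\,(f(m_*)-f(m))\quad\text{on }[-1,1].\tag{12}$$

Fix a rational $\gamma\in(0,1/C]$ with $rL(1+3\gamma/2)<\theta$. Finally, let $n$ be a large constant such that $rn$ and $\gamma rn$ are integers. None of these choices depends on the graph.

**The MDP.** Take a 3-regular graph on $N$ vertices, with $N$ large, and orient its edges arbitrarily.

- Each vertex $v$ has $n$ start states with actions $+$ and $-$. The start distribution is uniform.
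- Each vertex $v$ has two blocks $Y_v^\pm$ of $rn$ stage-1 states. Each edge $e$ has two blocks $Y_e^\pm$ of $\gamma rn$ stage-1 states.
- Put $p=1/(rn(1+3\gamma/2))$. Action $s$ at a start state of $v$ leads to each state of $Y_v^s$ with probability $p$. For each edge $e$ at $v$, it leads with probability $p/2$ to each state of $Y_e^s$ if $v$ is the tail, or of $Y_e^{-s}$ if $v$ is the head.
- Each stage-1 state has $A$ actions, of which $qA$ pay 1. All other rewards are zero.

Set $\lambda=rL(1+3\gamma/2)nN$. Let $m_v$ be the average of the actions at the start states of $v$, and let $d(y)$ be the probability of reaching $y$. Then

$$\lambda d(y)=\begin{cases}\frac L2(1\pm m_v),&y\in Y_v^\pm,\\[2pt] \frac L2\big(1\pm\frac{m_u-m_v}2\big),&y\in Y_e^\pm,\ e=(u,v).\end{cases}$$

In particular $d(y)\le L/\lambda\le1/(nN)$, so $\rho=1/(nN)$.

Let $i$ be the first index with $\lambda_i\ge\lambda$. By Assumption 2, $i$ is polynomial in $N$ and $\lambda_i-\lambda\le\sigma$. Thus $\lambda_i\rho\le\theta$ for large $N$. Also $\mu_{\lambda_i}\le e^\sigma\mu_\lambda$ and $|\ln Z_{\lambda_i}-\ln Z_\lambda|\le\sigma$.

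**The law of the averages.** Write $\mathbf m=(m_v)$ and

$$F(\mathbf m)=\sum_vf(m_v)+\gamma\sum_{e=(u,v)}\psi\Big(\frac{m_u-m_v}2\Big).$$

Averaging over the action at a stage-1 state $y$ contributes a factor $e^{\Lambda(\lambda d(y))}$. The probability that $n$ uniform signs have a given attainable average $m$ lies between $e^{-nI(m)}/(n+1)$ and $e^{-nI(m)}$. Hence, for attainable $\mathbf m$,

$$(n+1)^{-N}e^{nF(\mathbf m)}\le Z_\lambda\,\mu_\lambda(\mathbf m)\le e^{nF(\mathbf m)}.$$

Let $F^*$ be the maximum of $F$ over the $(n+1)^N$ attainable vectors. If $n\gamma\zeta\ge1+2\ln(n+1)$, it follows that

$$\Big|\frac{\ln Z_\lambda}n-F^*\Big|\le\gamma\zeta N,\qquad \mu_\lambda\big(F<F^*-\gamma\zeta N\big)\le e^{-N}.\tag{13}$$

**The maximum encodes the cut.** Put $F_0=Nf(m_*)+\frac32\gamma N\psi(0)+\gamma\kappa\,\mathrm{MC}$. We claim that

$$|F^*-F_0|\le\gamma\zeta N.\tag{14}$$

Assigning $\pm m_*$ according to a maximum cut gives $F=F_0$. Replacing $m_*$ by the nearest attainable average loses at most $\gamma\zeta N$ when $n$ is a large enough constant.

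Conversely, clip each coordinate of any $\mathbf m$ to $[-m_*,m_*]$. Each vertex has three edges, so the sum over edges changes by at most $\theta\sum_v(|m_v|-m_*)_+$. That sum is convex in $\mathbf m$. On $[-m_*,m_*]^N$ it is therefore largest at a corner, where it is at most $\frac32N\psi(0)+\kappa\,\mathrm{MC}$. Now (12) and $\gamma C\le1$ give $F(\mathbf m)\le F_0+\gamma\zeta N$, which proves (14).

**The reductions.** An estimate of $F_0$ within $4\gamma\zeta N$ determines $\mathrm{MC}$ within $\frac45c_0N$. The remaining slack lets us replace the finitely many real constants by fixed rational approximations. Producing such an estimate is thus NP-hard.

For a), by Lemma 1a) and (13), the supposed algorithm outputs a policy with $F\ge F^*-\gamma\zeta N$ with probability at least $0.01-e^{\sigma+\sigma^2/2-N}$. No output has $F>F^*$. By (14), the largest value of $F$ in a constant number of runs is within $2\gamma\zeta N$ of $F_0$ with probability at least $2/3$. This gives NP $\subseteq$ BPP, and hence NP = RP.

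For b), take $\xi=\gamma\zeta/\theta$ and note that $\lambda_i\le\theta nN$. By Lemma 1c), estimates of $v_1,\dots,v_i$ within $\xi$ determine $n^{-1}\ln Z_\lambda$ within $\gamma\zeta N+O(1)$. All these queries have load at most $\theta$. By (13) and (14), they determine $F_0$ within $4\gamma\zeta N$ for large $N$. □

Planning in these instances is trivial: any policy that takes a paying action at every stage-1 state is optimal.

Appending stages without decisions or rewards extends Theorem 4 to every $T\ge2$. It also extends to each fixed discount factor $\alpha$, for $\theta>2\sqrt2/\alpha$. For this, send every stage-1 action to an absorbing single-action state that repeats its reward. All values are multiplied by $\alpha$ and $\rho$ is unchanged, so the proof applies with $\lambda/\alpha$ in place of $\lambda$.

## VI. Future Directions

The threshold is determined here only for $T=2$, and the critical load itself is not covered. For $T\ge3$, loads between $1$ and $2\sqrt2$ remain open, although neither end of this interval depends on $T$. For discounted rewards, we do not know whether the logarithm in $c_\alpha$ is necessary. By Lemma 3, it would disappear if Lemma 4 held with an absolute constant.
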